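# How Local Can an Optimal Bandwidth Choice for the Regression Discontinuity Estimator Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local linear regression discontinuity estimator gives no weight to observations outside the bandwidth, yet deleting them changes the bandwidth of Imbens and Kalyanaraman (2010). We determine the cost of removing this dependence, for the sharp design, the edge kernel and squared error truncated at one. We consider rules that are scale equivariant, invariant to a constant treatment effect, and unchanged when observations more than $\lambda$ bandwidths from the threshold are deleted. At one explicit smooth distribution no such rule attains the rate $N^{-2/5}$, whatever the constant $\lambda$. Over a class with bounded second and third derivatives, a curvature difference bounded away from zero, a regular design and sub-Gaussian errors, the best worst-case ratio of risk to the optimal asymptotic mean squared error grows like $\frac15\lambda^{-4}(\frac{12}{5}\log N)^{4/5}$. If $\lambda$ may grow at most logarithmically, uniform asymptotic no-regret on this class becomes possible. It requires, in the worst case, data out to $(\frac{12}{5}\log N)^{1/5}$ optimal bandwidths, and an explicit rule shows that this distance suffices.

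**JEL Classification:** C14

**Keywords:** *Bandwidth Selection, Local Linear Regression, Lower Bounds, Regression Discontinuity Designs*

## 1 Introduction

Regression discontinuity (RD) designs identify a causal effect by comparing units just above and just below a threshold (Hahn, Todd and Van der Klaauw, 2001). The effect is usually estimated by local linear regression (Porter, 2003). Imbens and Kalyanaraman (2010, IK from here on) derived the bandwidth $h_{\rm opt}$ that minimizes the asymptotic mean squared error, and proposed a data-driven version with an asymptotic no-regret property. Later work has treated bias-corrected inference (Calonico, Cattaneo and Titiunik, 2014), separate bandwidths on the two sides (Arai and Ichimura, 2018), and worst-case performance under a bound on the curvature (Armstrong and Kolesár, 2018, 2020; Imbens and Wager, 2019).

IK object to conventional selectors because these target the fit over the whole support. Their own criterion is local, but their algorithm is not. The bandwidth is of order $N^{-1/5}$, the pilot windows are of order $N^{-1/7}$, and the width of those windows comes from a cubic fitted to all the data. Two researchers whose samples differ only in units far from the threshold therefore report different estimates, although neither gives those units any weight. IK point to the initial bandwidths as the remaining arbitrary element of their proposal. We ask how much of the dependence on distant observations can be removed while keeping its optimality properties.

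We study rules that do not depend on the units of the forcing variable or on the level of the treatment effect, and that are unchanged when observations beyond a reported radius are deleted. The paper makes two contributions.

The first is a set of lower bounds. If the radius is a bounded multiple of the bandwidth, the rate $N^{-2/5}$ is lost at a single distribution that satisfies all of IK's assumptions. If the multiple may grow logarithmically, no-regret over the class of Section 3.1 requires a radius of $(\frac{12}5\log N)^{1/5}h_{\rm opt}$ in the worst case.

The second is a rule with no pilot bandwidth that attains this radius and has no regret, uniformly over that class. A variant attains the exact worst-case constant for each bounded multiple. We are not aware of earlier bounds for this problem. Section 4.4 describes the ideas we borrow from adaptive estimation and sequential testing.

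## 2 Basic model

We observe $N$ independent draws $(X_i,Y_i)$ from a distribution $P$. The threshold is zero, and units with $X_i\ge0$ are treated. Let $f$ be the density of $X_i$, and write
$$m(x)=\mathbb E[Y_i|X_i=x],\qquad \varepsilon_i=Y_i-m(X_i),\qquad \sigma^2(x)=\mathbb E[\varepsilon_i^2|X_i=x].$$
Subscripts $+$ and $-$ denote limits at zero from the right and the left. The estimand and the curvature difference are
$$\tau=m_+-m_-,\qquad \Delta=m^{(2)}_+-m^{(2)}_-.$$

The estimator $\hat\tau_h$ is the difference between the intercepts of two linear regressions, one on each side, with edge kernel weights $(1-|X_i|/h)_+$. If either side has fewer than two observations with positive weight, or $h=0$, we set $\hat\tau_h=\infty$.

A *data set* $D$ is a finite set of points $(x,y)\in\mathbb R^2$ whose values $|x|$ are distinct and nonzero. We write $D[r]$ for its points with $|x|\le r$, $d_n$ for the $n$-th smallest value of $|x|$, and $D_N$ for the sample.

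## 3 Error Criterion and Lower Bounds

### 3.1 Error criterion and assumptions

Fix $L\ge100$. Let $\mathcal P$ be the set of distributions that satisfy the following assumptions.

**Assumption 3.1:** $X_i$ has support $[-1,1]$, on which $1/L\le f(x)\le L$ and $|f(x)-f(0)|\le L|x|$.

**Assumption 3.2:** On each side of zero, $m$ has three continuous derivatives, with $|m^{(2)}|\le L$ and $|m^{(3)}|\le L$. Moreover $|\Delta|\ge1/L$.

**Assumption 3.3:** $\sigma^2(x)\ge1/L$, $|\sigma^2(x)-\sigma^2_\pm|\le L|x|$ on the respective sides, and $\mathbb E[\exp(\varepsilon_i^2/L)|X_i]\le2$.

These are quantitative versions of IK's assumptions, with a tail condition added. As in Armstrong and Kolesár (2018), the levels and slopes of $m$ are unrestricted.

For the edge kernel, IK's asymptotic mean squared error and its minimizer are
$${\rm AMSE}(h)=\frac{\Delta^2h^4}{400}+\frac{24(\sigma_+^2+\sigma_-^2)}{5Nhf(0)},\qquad h_{\rm opt}=\left(\frac{480(\sigma_+^2+\sigma_-^2)}{Nf(0)\Delta^2}\right)^{1/5}.$$
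Hence
$${\rm AMSE}(uh_{\rm opt})/{\rm AMSE}(h_{\rm opt})=\tfrac15u^4+\tfrac45u^{-1},\tag{3.1}$$
where the first term is the squared bias.

For a data-driven bandwidth $\hat h$ we write $\hat\tau=\hat\tau_{\hat h}$ and define
$${\rm Risk}_N(P)=\mathbb E\min\{(\hat\tau-\tau)^2,1\},\qquad \rho_N(P)=\frac{{\rm Risk}_N(P)}{{\rm AMSE}(h_{\rm opt})}.$$
We truncate because the unconditional variance of a local linear estimator is infinite even at a fixed bandwidth (Seifert and Gasser, 1996). A rule has *no regret on* $\mathcal P$ if $\limsup_N\sup_{P\in\mathcal P}\rho_N(P)\le1$.

### 3.2 Local rules

A *rule* is a measurable map that assigns to each data set a bandwidth $\hat h$ and a radius $\hat R$, with $0\le\hat h\le\hat R<\infty$. The radius marks the part of the data on which the rule relies. Let $\hat n$ be the number of points in $D[\hat R]$.

**Definition 3.1:** A rule is *local* if it has the following three properties.

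(E) *Equivariance.* Multiplying every $x$ by $a>0$ multiplies $\hat h$ and $\hat R$ by $a$. Adding a constant to all treated outcomes changes neither.

(D) *Deletion invariance.* If $D[\hat R(D)]\subseteq D'\subseteq D$, then $D'$ and $D$ receive the same $(\hat h,\hat R)$.

(R) *Limited reach.* For some constant $\Lambda$, $\hat R\le\Lambda\log(e+\hat n)\,\hat h$.

For a constant $\lambda\ge1$, a local rule is *$\lambda$-local* if $\hat R\le\lambda\hat h$ always.

The basic case is $\lambda=1$, in which deleting observations outside the bandwidth leaves the estimate unchanged. Some condition like (R) is needed, because $\hat R=\max_i|X_i|$ satisfies (D) vacuously. The IK algorithm satisfies (E).

Neither (E) nor (D) alone affects the rate. The choice $\hat h=\hat R=d_n$ with $n=\lceil N^{4/5}\rceil$ satisfies (E). Taking instead the first $n$ with $nd_n^4\ge1$ satisfies (D). Both bandwidths are of order $N^{-1/5}$.

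### 3.3 A single distribution

Let $Q$ be the distribution with
$$f(x)\propto w(x)=\sqrt{1+x^2}\,e^{x^2/2}\ \text{ on }[-1,1],\qquad Y|X=x\ \sim\ \mathcal N\big({\rm sgn}(x)x^2,\ 1+x^2\big).$$
It belongs to $\mathcal P$, is analytic on each side of the threshold, and has $\tau=0$ and $\Delta=4$. For any $P\in\mathcal P$ define the critical radius
$$r_N=\left(\tfrac{12}{5}\log N\right)^{1/5}h_{\rm opt}.$$

**Theorem 3.1:** (LOSS OF THE OPTIMAL RATE)

*(i) No $\lambda$-local rule satisfies $\hat\tau-\tau=O_p(N^{-2/5})$ under $Q$.*

*(ii) There is an absolute constant $\kappa_0>0$ such that every local rule with $\rho_N(Q)\le N^{o(1)}$ satisfies $Q(\hat R\le\kappa_0r_N)\to0$.*

*(iii) Every $\lambda$-local rule satisfies $\limsup_N\rho_N(Q)/(\log N)^{4/5}>0$.*

The theorem applies even to a rule designed with full knowledge of $Q$. The obstacle is that a local rule cannot learn the sample size in a way that survives deletion.

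To see why, write $s={\rm sgn}(x)$ and let $\phi$ be the standard normal density. Completing the square shows that the joint density of $Q$ is proportional to
$$q(x,y)=\phi(y)\,e^{\psi(x,y)},\qquad \psi(x,y)=\frac{x^2(1+sy)^2}{2(1+x^2)},\tag{3.2}$$
and $\int q(x,y)\,dy=w(x)$. For every $y$, this function is nondecreasing in $|x|$. By deleting observations and changing units, one can therefore make a sample from $Q$ look like the central part of a larger sample from $Q$.

Suppose the rule selects a window in which the data could pass for noise, and pass to larger and larger samples that agree inside that window. The rule may keep the same observations forever, which makes it inconsistent. Otherwise, at some stage it must move to a window covering a substantial part of the support, where the bias is large.

### 3.4 The exact constant

**Theorem 3.2:** (SHARP LOWER BOUNDS)

*(i) Suppose a local rule has $\sup_{P\in\mathcal P}\rho_N(P)\le N^{o(1)}$. For each $\kappa\in(0,1)$ there are $Q_N\in\mathcal P$ with $Q_N(\hat R\le\kappa r_N)\to0$.*

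*(ii) Every $\lambda$-local rule satisfies*
$$\limsup_{N\to\infty}\ \frac{\sup_{P\in\mathcal P}\rho_N(P)}{(\log N)^{4/5}}\ \ge\ \frac1{5\lambda^4}\left(\frac{12}5\right)^{4/5}.$$

The constant arises as follows. Within distance $r$ of the threshold, the $t$-statistic for $\Delta=0$ has squared mean approximately
$$\mu^2=\tfrac23\,(r/h_{\rm opt})^5.\tag{3.3}$$
Noise imitates this much curvature with probability about $e^{-\mu^2/2}$. By the argument above, such a mistake eventually produces an error that is of order one up to logarithms. Its probability must therefore be at most about $N^{-4/5}$. Solving $\mu^2/2=\frac45\log N$ gives $r=r_N$.

## 4 A Local Rule That Attains the Bounds

### 4.1 Proposed bandwidth

We widen the window until the curvature difference is significant. With $n$ observations in the window the critical value is about $\sqrt{2\log n}$. By (3.3) the window is then about $(3\log n)^{1/5}$ times as wide as $h_{\rm opt}$, so dividing by this factor estimates $h_{\rm opt}$.

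A false alarm at a small $n$ must not end the search, and by (D) the decision to disregard it must not be triggered by deleting observations. We disregard an alarm at $n$ when the sample has more than about $n^{5/4}$ observations, and resume the search from there. Genuine alarms occur at $n\asymp N^{4/5}(\log N)^{1/5}$, just late enough to be final.

### 4.2 Algorithm for bandwidth selection

Define a grid of integers by $n_1=10$ and $n_{k+1}=\lceil n_k(1+1/\log n_k)\rceil$. If $N<10$, set $\hat h=\hat R=0$.

**Step 1: Curvature statistics.** Using the $n$ observations nearest the threshold, fit a quadratic on each side by ordinary least squares. Let
$$T_n=\frac{\hat m^{(2)}_+-\hat m^{(2)}_-}{({\rm se}_+^2+{\rm se}_-^2)^{1/2}},$$
where ${\rm se}_\pm$ are the classical standard errors of the fitted second derivatives. Set $T_n=0$ if this is undefined. There is an *alarm* at $n$ if
$$|T_n|>z_n=\sqrt{2\log n}+(\log n)^{1/4}.$$

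**Step 2: Search.** Start at $n_1$. If there is no alarm at the current point $n$, move to the next grid point. If there is an alarm, jump to the smallest grid point that is at least $n^{5/4}$. Let $\hat n$ be the last point visited that does not exceed $N$, and put $\hat R=d_{\hat n}$.

**Step 3: Bandwidth.** Set
$$\hat h_{\rm loc}=\frac{\hat R}{(3\log\hat n)^{1/5}},\qquad\text{or, for a given }\lambda\ge1,\qquad \hat h_\lambda=\frac{\hat R}{\lambda}.$$

### 4.3 Properties of algorithm

**Theorem 4.1:** (ATTAINMENT) *The rule $(\hat h_{\rm loc},\hat R)$ is local, and $(\hat h_\lambda,\hat R)$ is $\lambda$-local. Moreover:*

*(i) $\hat R/r_N\to1$ and $\hat h_{\rm loc}/h_{\rm opt}\to1$ in probability, uniformly over $\mathcal P$.*

*(ii) The bandwidth $\hat h_{\rm loc}$ has no regret on $\mathcal P$.*

*(iii) For the bandwidth $\hat h_\lambda$,*
$$\limsup_{N\to\infty}\ \frac{\sup_{P\in\mathcal P}\rho_N(P)}{(\log N)^{4/5}}\ =\ \frac1{5\lambda^4}\left(\frac{12}5\right)^{4/5}.$$

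IK's pilot windows exceed $h_{\rm opt}$ by a factor of order $N^{2/35}$. On $\mathcal P$ this factor can thus be reduced to $(\frac{12}5\log N)^{1/5}$, and the global cubic can be dropped. By Theorem 3.2(i), no local rule without regret does uniformly better, even in the constant.

### 4.4 Related procedures

Widening a window until a test rejects is the method of Lepski (1990); see also Lepski and Spokoiny (1997) and Spokoiny and Vial (2009). In RD designs, Cattaneo, Frandsen and Titiunik (2015) select a window through a sequence of covariate balance tests. Critical values for Lepski-type procedures are usually calibrated to the total sample size or to a prespecified set of bandwidths. The jump in Step 2 lets us do without either.

The logarithmic penalty of Lepski (1990) and Brown and Low (1996) is the closest precedent for our lower bounds, and our change of measure follows theirs. Their penalty is the price of unknown smoothness. Here the smoothness is known, Theorem 4.1(ii) shows that $\mathcal P$ itself carries no penalty, and Theorem 3.1 involves only one distribution. The new ingredient is a coupling of all larger sample sizes through deletion.

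Condition (D) is analogous to the stability condition for sample compression schemes (Bousquet, Hanneke, Moran and Zhivotovskiy, 2020). The conflict between stopping eventually and avoiding false alarms is familiar from sequential testing (Farrell, 1964).

## 5 Extensions

We now weaken and then strengthen (D), keeping the radius a bounded multiple of the bandwidth. The three conditions lead to three different answers.

### 5.1 Trimming only

Suppose we require only invariance to restrictions on the range of the forcing variable.

(T) For every $r\ge\hat R(D)$, the data sets $D[r]$ and $D$ receive the same $(\hat h,\hat R)$.

The optimal rate is then attainable, but the optimal bandwidth is not.

**Proposition 5.1:** *(i) There is a rule with $\hat R=\hat h$ that satisfies (E) and (T), and has $\hat\tau-\tau=O_p(N^{-2/5})$ at every $P\in\mathcal P$.*

*(ii) No rule that satisfies (T) and $\hat R\le\lambda\hat h$ has $\hat h/h_{\rm opt}\to1$ in probability at every $P\in\mathcal P$.*

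### 5.2 Adding observations

Suppose instead that adding distant observations must also have no effect.

(A) If $D'[\hat R(D)]=D[\hat R(D)]$, then $D'$ and $D$ receive the same $(\hat h,\hat R)$.

**Proposition 5.2:** *For every $\lambda$-local rule that satisfies (A), $\hat\tau$ is inconsistent under $Q$.*

## 6 Conclusion

An equivariant bandwidth rule cannot both ignore the deletion of observations outside the bandwidth and attain the rate $N^{-2/5}$ at all smooth distributions. Among local rules, no-regret on $\mathcal P$ requires data out to $(\frac{12}5\log N)^{1/5}h_{\rm opt}$, and no further.

The lower bounds are worst-case statements. We do not claim that the loss occurs at every distribution. The factors also grow slowly: $(3\log n)^{1/5}$ is about 1.8 for $n=10^3$ and 1.9 for $n=10^4$, close to the ratio of about 2 between pilot and final bandwidths in IK's application. Our rule is designed to establish sharpness, and we have not studied its finite-sample performance.

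## Appendix

Constants $c,C>0$ may change from line to line. They depend only on $L$ and, where relevant, on $\lambda$ and $\Lambda$. Lemmas A.1, A.2 and A.5 hold for large $N$, uniformly over $\mathcal P$. We write $\mathbf X=(X_1,\dots,X_N)$.

### A.1 The local linear estimator

For $s=\pm1$ let $U_{s,k}(r)=\sum_{i:\,0<sX_i\le r}|X_i|^k$. Let $G_N$ be the event that
$$|U_{s,0}(r)/\mathbb EU_{s,0}(r)-1|\le N^{-1/10}\quad\text{for both }s\text{ and all }r\in[N^{-3/5},1].$$

**Lemma A.1:** *$P(G_N^c)=O(N^{-2})$. On $G_N$, for $0\le k\le4$ and $N^{-1/2}\le a\le1$,*
$$\sup_{r\le a}\Big|U_{s,k}(r)-N\int_0^rx^kf(sx)\,dx\Big|\le CN^{9/10}a^{k+1}.$$

**Proof:** The expected counts in the definition of $G_N$ are at least $N^{2/5}/L$. Chernoff's bound on a grid of mesh $1/N$, together with monotonicity in $r$, gives the first claim.

For $r<N^{-3/5}$, the count and its mean are both at most $CN^{2/5}\le CN^{9/10}a$ on $G_N$. With the definition of $G_N$ this gives the case $k=0$. The other cases follow by integration by parts. $\square$

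Write $\hat\tau_h-\tau=B(h)+Z(h)$, where $B(h)$ is the bias given $\mathbf X$ and $Z(h)$ is linear in the errors. Let $\bar h=\min(h,1)$. Call $P\in\mathcal P$ *quadratic* if $m(x)-{\rm sgn}(x)x^2$ is affine on each side of zero.

**Lemma A.2:** *Parts (a) to (c) hold on $G_N$.*

*(a) For $N^{-1/2}\le h\le1$, with $e=h+N^{-1/10}$,*
$$B(h)=-\frac{\Delta h^2}{20}+O(eh^2),\qquad \mathbb V(Z(h)|\mathbf X)=\frac{24(\sigma_+^2+\sigma_-^2)}{5Nhf(0)}(1+O(e)).$$

*(b) For $2N^{-1/2}\le a\le1/2$ and $0<\delta\le1/2$,*
$$\mathbb E\Big[\sup_{h\ge a}Z(h)^4\Big|\mathbf X\Big]\le\frac C{(Na)^2},\qquad \mathbb E\Big[\sup_{|h/a-1|\le\delta}(Z(h)-Z(a))^2\Big|\mathbf X\Big]\le\frac{C\delta^2}{Na}.$$

*(c) If $P$ is quadratic, then $|B(h)|\ge c\bar h^2$ for all $h\ge N^{-1/2}$.*

*(d) If $P$ is quadratic, then every rule satisfies*
$$P\big(\hat h\ge(\log N)^{-4}\big)\le C(\log N)^{16}\,{\rm Risk}_N(P)+C/N.$$

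**Proof:** Fix a side $s$, and let $\Gamma_k(r)=\sum_{0<sX_i\le r}|X_i|^k\varepsilon_i$. Since $(1-x/h)_+=h^{-1}\int_0^h\mathbf 1_{x\le r}\,dr$, the normalized kernel-weighted sums are
$$A_k=\frac1{N\bar h^{k+1}h}\int_0^hU_{s,k}(r)\,dr,\qquad \tilde A_k=\frac1{N\bar h^{k+1}h}\int_0^h\Gamma_k(r)\,dr.$$
By Lemma A.1,
$$A_k=\int_0^1u^k\,(1-u\bar h/h)f(s\bar hu)\,du+O(N^{-1/10}).$$
The weight multiplying $u^k$ lies between $(1-u)/L$ and $L$. Up to $O(N^{-1/10})$, the determinants $A_0A_2-A_1^2$ and $A_1A_3-A_2^2$ are the double integrals of $(u-v)^2/2$ and $uv(u-v)^2/2$ against this weight. Both are therefore at least $c$.

The fit reproduces affine functions. The intercepts fitted to $x^2$ and to the errors are
$$-\bar h^2\,\frac{A_1A_3-A_2^2}{A_0A_2-A_1^2}\qquad\text{and}\qquad\frac{A_2\tilde A_0-A_1\tilde A_1}{A_0A_2-A_1^2}.\tag{A.1}$$
For quadratic $P$ the two sides contribute biases of the same sign to $\hat\tau_h$, which proves (c).

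For $h\le1$ we have $A_k=f(0)/((k+1)(k+2))+O(e)$. The first expression in (A.1) is then $-h^2/10+O(eh^2)$. An observation with $u=|X_i|/h\le1$ has weight
$$\{6(1-u)(1-2u)+O(e)\}/(Nhf(0)).$$
The absolute weights have a bounded sum, so the cubic Taylor remainder contributes $O(h^3)$. Since $\int_0^136(1-u)^2(1-2u)^2du=24/5$, Lemma A.1 gives (a).

Given $\mathbf X$, $\Gamma_k$ is a martingale in $r$. By Doob's inequality, $\Gamma_k^*(r)=\sup_{r'\le r}|\Gamma_k(r')|$ has $L^4$ norm at most $Cr^k(Nr)^{1/2}$ for $N^{-1/2}\le r\le1$. Also $|\tilde A_k|\le\Gamma^*_k(\bar h)/(N\bar h^{k+1})$. Summing over dyadic ranges of $\bar h$ gives the first bound in (b). For $h\le1$, the derivatives of $A_k$ and $\tilde A_k$ in $h$ are bounded almost everywhere by $C/h$ and $C\Gamma_k^*(h)/(Nh^{k+2})$. Differentiating (A.1) gives the second bound.

For (d), let $a=(\log N)^{-4}$ and let $c$ be the constant in (c). By (b), outside an event of probability $O(1/N)$ we have both $G_N$ and $\sup_{h\ge a}|Z(h)|\le ca^2/2$. In that case $\hat h\ge a$ implies $|\hat\tau-\tau|\ge ca^2/2$. Markov's inequality finishes the proof. $\square$

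### A.2 Coupling the sample sizes

Let $P\in\mathcal P$ have joint density $f(0)p(x,y)$, and put $t=Nf(0)$. Take numbers $0<b\le\eta\le1\le M$ and a function $\ell$ that is affine on each side of zero. Suppose that
$$p(x,y)\ge q(x/M,\ y-\ell(x))\qquad\text{for }b<|x|\le1\text{ and all }y.\tag{A.2}$$
By (3.2), this always holds for $P=Q$ and $\ell=0$.

Set $a_0=\eta$, and $a_j=M_j=2^{j-1}M$ for $j\ge1$. Define the intensities
$$\pi_0(x,y)=t\,p(x,y)\mathbf 1_{|x|\le a_0},\qquad \pi_j(x,y)=t\,q(x/M_j,\ y-\ell(x))\mathbf 1_{|x|\le a_j}\quad(j\ge1).$$
By (A.2) and (3.2), $\pi_{j+1}\le\pi_j$ on $b<|x|\le a_j$.

Take one unit-rate Poisson process of points $(x,y,v)$ on $\{|x|>b\}\times\mathbb R\times(0,\infty)$. Let $O_j$ consist of the pairs $(x,y)$ with $v\le\pi_j(x,y)$. Let $\xi$ be an independent Poisson process on $\{|x|\le b\}\times\mathbb R$, and put $S_j=\xi\cup O_j$. Then
$$S_j[b]=\xi,\qquad S_{j+1}[a_j]\subseteq S_j\qquad(j\ge0).\tag{A.3}$$

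We vary only the law of $\xi$. Under $\mathbf P_j$ its intensity is $\pi_j$, and under $\mathbf P_*$ it is $t\phi(y-\ell(x))$.

Let $j\ge1$. Under $\mathbf P_j$, dividing the $x$ values of $S_j$ by $M_j$ gives an i.i.d. sample whose size is Poisson with mean $\nu_j=tM_j\int_{-1}^1w$. Its distribution $Q^{(j)}$ is $Q$ with $\ell(M_jx)$ added to the outcome. Thus $Q^{(j)}$ is a quadratic member of $\mathcal P$, with the same AMSE as $Q$ and with estimand $\tau_\ell=\ell_+-\ell_-$. If $\ell=0$, then $Q^{(j)}=Q$. By (E), the rescaling does not change $\hat\tau$.

Define the events
$$\mathcal E=\{\hat R(S_0)\le b\},\qquad F_j=\{\hat R(S_j)>a_{j-1}\}.$$

**Lemma A.3:** *Under (E) and (D), for all $J\ge1$ and $z>0$,*
$$\mathbf P_*(\mathcal E)\le\sum_{j=1}^J\mathbf P_*(F_j)+\mathbf P_*\big(|\hat\tau(S_J)-\tau_\ell|>z\big)+z\sqrt{tb}.$$

**Proof:** Suppose $\mathcal E$ occurs and none of $F_1,\dots,F_J$ does. We show by induction that $S_0,\dots,S_J$ all receive the same $(\hat h,\hat R)$ as $\xi$, with $\hat R\le b$. For $S_0$ this follows from (D).

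Suppose it holds for $S_j$, with $j<J$. By (A.3), $S_{j+1}[a_j]$ lies between $S_j[b]$ and $S_j$, so it receives the same pair as $S_j$. Since $\hat R(S_{j+1})\le a_j$, it also receives the same pair as $S_{j+1}$. This completes the induction. As $\hat h\le b$, we obtain $\hat\tau(S_J)=\hat\tau(\xi)$.

It remains to show that
$$\mathbf P_*(|\hat\tau(\xi)-\tau_\ell|\le z)\le z\sqrt{tb}.\tag{A.4}$$
Condition on the $x$ values in $\xi$, the control outcomes, and the deviations of the $n_+$ treated errors from their average. By (E), these determine $\hat h(\xi)$. So $\hat\tau(\xi)$ is either infinite, or equal to a constant plus that average, which is $\mathcal N(0,1/n_+)$. The conditional probability is therefore at most $z\sqrt{n_+}$. Since $\mathbb En_+=tb$, Jensen's inequality gives (A.4). $\square$

Let $I$ and $V$ be the mean and variance of $\log(d\mathbf P_0/d\mathbf P_*)$ under $\mathbf P_0$. Both are finite in the cases we use.

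**Lemma A.4:** *(a) For $j\ge1$, every integer $k\ge2$ and every event $F$,*
$$\mathbf P_*(F)\le\exp(Cktb^5/M_j^4)\,\mathbf P_j(F)^{1-1/k}.$$

*(b) If (D) holds and $P(\hat R(D_N)\le b)\ge\delta+2L\eta$ for some $\delta>0$, then*
$$\mathbf P_*(\mathcal E)\ge\tfrac\delta2\exp\big(-I-\sqrt{2V/\delta}\big).$$

*(c) For $P=Q$ and $\ell=0$, both $I$ and $V$ are at most $C_0tb^5$, where $C_0$ is an absolute constant.*

**Proof:** We use the standard formulas for Poisson processes with finite intensities $\pi$ and $g\pi$. Under $\pi$, the likelihood ratio has $k$-th moment $\exp\int(g^k-1-k(g-1))\pi$. Under $g\pi$, its logarithm has mean $\int(g\log g-g+1)\pi$ and variance $\int g(\log g)^2\pi$. We also use the bound
$$\int q(x,y)\psi(x,y)^2\,dy\le Cx^4\qquad(|x|\le1),$$
which follows from (3.2).

For (a), take $\pi=\pi_j$ on $|x|\le b$ and $g=e^{-\psi}$, with $\psi$ evaluated at $(x/M_j,y-\ell(x))$. Since $\psi\ge0$, we have $g^k-1-k(g-1)\le k^2\psi^2/2$. The $k$-th moment of $d\mathbf P_*/d\mathbf P_j$ is thus at most $\exp(Ck^2tb^5/M_j^4)$. Now apply Hölder's inequality.

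For (c), take $\pi=t\phi$ and $g=e^\psi$, and use $g\log g-g+1\le g\psi^2$.

For (b), recall that the total variation distance between Binomial$(N,\alpha)$ and Poisson$(N\alpha)$ is at most $\alpha$ (Barbour and Hall, 1984). So the law of $D_N[\eta]$ is within $2L\eta$ of the law of $S_0$ under $\mathbf P_0$. By (D), $\hat R(D_N)\le b$ implies $\hat R(D_N[\eta])\le b$. Hence $\mathbf P_0(\mathcal E)\ge\delta$. By Chebyshev's inequality, the log likelihood ratio exceeds $I+\sqrt{2V/\delta}$ with $\mathbf P_0$-probability at most $\delta/2$. Changing measure on the remaining part of $\mathcal E$ gives the bound. $\square$

### A.3 Proofs of the lower bounds

**Proof of Theorem 3.1(i):** Suppose $\hat\tau=O_p(N^{-2/5})$ under $Q$. Lemma A.2(b), with $a=N^{-1/5}$, and Lemma A.2(c) give $\hat h=O_p(N^{-1/5})$. Hence $\hat R=O_p(N^{-1/5})$. Choose $K$ so that $b=KN^{-1/5}$ satisfies $Q(\hat R\le b)\ge3/4$ for large $N$.

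Use the coupling with $P=Q$, $\ell=0$, $\eta=1/\log N$ and $M=N^{1/10}$. Since $tb^5=O(1)$, Lemma A.4(b) and (c) give $\liminf_N\mathbf P_*(\mathcal E)>0$.

Now apply Lemma A.3 with $J=1$ and $z=N^{-0.42}$, noting that $\nu_1\asymp N^{1.1}$.

- On $F_1$ the rescaled radius exceeds $N^{-0.1}/\log N$, which is of larger order than $\nu_1^{-1/5}$. So $\mathbf P_1(F_1)\to0$.
- Since $\nu_1^{-2/5}\asymp N^{-0.44}=o(z)$, we have $\mathbf P_1(|\hat\tau(S_1)|>z)\to0$.
- Finally, $z\sqrt{tb}=O(N^{-0.02})$.

By Lemma A.4(a), the first two limits also hold under $\mathbf P_*$. Thus $\mathbf P_*(\mathcal E)\to0$, a contradiction. $\square$

**Proof of Theorems 3.1(ii) and 3.2(i):** Use the coupling with $b\asymp(\log N/N)^{1/5}$, $\eta=1/\log N$ and $M=\log N$. We specify $P$ and $\ell$ below, with $\ell=0$ for Theorem 3.1(ii). Under the hypothesis of either theorem,
$${\rm Risk}_n(Q^{(j)})\le n^{-4/5+o(1)}\quad\text{as }n\to\infty,\text{ uniformly in }j\text{ and }N.\tag{A.5}$$

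*An upper bound on $\mathbf P_*(\mathcal E)$.* For large $N$ we have $\nu_j\ge2^jN$ for all $j\ge1$. Except with $\mathbf P_j$-probability at most $4/\nu_j$, the size $n$ of $S_j$ is at least $\nu_j/2\ge N$. On $F_j$ the rescaled radius exceeds $a_{j-1}/M_j\ge(\log N)^{-2}$. By (R), the rescaled bandwidth is then at least $(\log n)^{-4}$. Lemma A.2(d) and (A.5) give, for each $\epsilon\in(0,4/5)$ and large $N$,
$$\mathbf P_j(F_j)\le(2^jN)^{-4/5+\epsilon}\qquad\text{for all }j\ge1.$$
Because $tb^5/M^4\to0$, Lemma A.4(a) yields, for fixed $k$ and large $N$,
$$\sum_{j\ge1}\mathbf P_*(F_j)\le2\sum_{j\ge1}(2^jN)^{-(4/5-\epsilon)(1-1/k)}.$$

For fixed $N$ and $z$, the second term in Lemma A.3 tends to zero as $J\to\infty$, by (A.5) and Lemma A.4(a). Let $J\to\infty$ and then $z\to0$. Since $\epsilon$ and $k$ are arbitrary,
$$\mathbf P_*(\mathcal E)\le N^{-4/5+o(1)}.$$
Compare this with Lemma A.4(b) along any subsequence on which $P(\hat R\le b)$ stays away from zero. We conclude that
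$$V=O(\log N)\ \text{ and }\ \limsup_N\frac I{\log N}<\frac45\quad\text{imply}\quad P(\hat R\le b)\to0.\tag{A.6}$$

Both distributions used below have $\Delta=4$ and $\sigma_\pm^2=1$, so that $tr_N^5=144\log N$.

*Theorem 3.1(ii).* Take $P=Q$, $\ell=0$ and $b=\kappa_0r_N$, where $144C_0\kappa_0^5<4/5$. The claim follows from Lemma A.4(c) and (A.6).

*Theorem 3.2(i).* Write $\phi(y;\mu,v)$ for the $\mathcal N(\mu,v)$ density, and $s={\rm sgn}(x)$. Let $P=Q_N$ have density proportional to
$$p(x,y)=\begin{cases}\phi(y;sx^2,1),&|x|\le b,\\ e^{3x^2}\phi(y;sx^2,1+2x^2),&b<|x|\le1.\end{cases}$$
Here $1/41\le f\le11$, $|f(x)-f(0)|\le10|x|$ and $|\sigma^2(x)-1|\le2|x|$. Thus $Q_N$ is a quadratic member of $\mathcal P$. Our assumptions permit the small jumps of $f$ and $\sigma^2$ at $|x|=b$.

As $b\to0$, $f(0)$ converges to $f_\infty=1/\int_{-1}^1e^{3x^2}dx$. Fix $\kappa'\in(\kappa,1)$ and take
$$b=\kappa'\left(\frac{144\log N}{Nf_\infty}\right)^{1/5},\qquad \ell(x)=s\,(b|x|-b^2/6).$$
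Then $b/r_N\to\kappa'$.

To verify (A.2), we use the elementary identity
$$\sup_y\frac{\phi(y;\mu_0,v_0)}{\phi(y;\mu_1,v_1)}=\sqrt{\frac{v_1}{v_0}}\,\exp\frac{(\mu_1-\mu_0)^2}{2(v_1-v_0)}\qquad(v_1>v_0).$$
Take $\mu_0=\ell(x)+sx^2/M^2$, $v_0=1+x^2/M^2$, $\mu_1=sx^2$ and $v_1=1+2x^2$. For $|x|>b$ we have $0\le s\ell(x)\le x^2$, so $|\mu_1-\mu_0|\le x^2\le v_1-v_0$. The supremum is therefore at most $e^{3x^2/2}$. Together with $w(x/M)\le e^{x^2}$, this gives (A.2).

On $|x|\le b$, the laws $\mathbf P_0$ and $\mathbf P_*$ differ only in the conditional mean of the outcome. Hence
$$I=\frac t2\int_{-b}^b\Big(x^2-b|x|+\frac{b^2}6\Big)^2dx=\frac{tb^5}{180}=\Big(\frac45\kappa'^5+o(1)\Big)\log N,$$
and $V\le Ctb^5$. By (A.6), $Q_N(\hat R\le b)\to0$. Since $b\ge\kappa r_N$ for large $N$, the claim follows. $\square$

**Proof of Theorems 3.1(iii) and 3.2(ii):** If the upper limit is infinite there is nothing to prove. Otherwise the results just established apply. With probability tending to one, $\hat h\ge a=\kappa r_N/\lambda$. This holds under $Q$ with $\kappa=\kappa_0$, or under $Q_N$ with any $\kappa<1$, respectively.

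Use Lemma A.2(a) for $h\le N^{-1/10}$ and Lemma A.2(c) for larger $h$. On $G_N$ they give
$$\inf_{h\ge a}|B(h)|\ge(1-o(1))|\Delta|a^2/20.$$
Since $Na^5\to\infty$, Lemma A.2(b) gives $\sup_{h\ge a}|Z(h)|=o_p(a^2)$. The risk is therefore at least $(1-o(1))\Delta^2a^4/400$. By (3.1),
$$\rho_N\ge(1-o(1))\,\frac{\kappa^4}{5\lambda^4}\Big(\frac{12}5\log N\Big)^{4/5}.$$
For Theorem 3.2(ii), let $\kappa\uparrow1$. $\square$

### A.4 Proof of attainment

**Lemma A.5:** *There is a constant $\bar d>0$ such that the following holds on $G_N$. For $N^{3/5}\le n\le N$, with $e_n=d_n+N^{-1/10}$, we have $d_n\asymp n/N$ and $n=2Nf(0)d_n(1+O(e_n))$. If also $d_n\le\bar d$, there are variables $\mu_n,\zeta_n,\omega_n$, with $T_n=(\mu_n+\zeta_n)/\omega_n$ whenever $\omega_n>0$, such that, given $\mathbf X$:*

*(a) $\mu_n$ is nonrandom, and $\mu_n^2=\frac85(d_n/r_N)^5(\log N)(1+O(e_n))$;*

*(b) $\zeta_n$ has mean zero and variance one, and $P(|\zeta_n|>z|\mathbf X)\le3e^{-z^2/2}$ for $0\le z\le\log N$;*

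*(c) $\omega_n=1+O(e_n)$, except with probability at most $N^{-2}$.*

*The $O(e_n)$ terms in (a) and (c) are at most $1/2$ in absolute value.*

**Proof:** The statements about $d_n$ follow from the definition of $G_N$. In particular $d_n\ge N^{-1/2}$.

By Lemma A.1, the Gram matrix of $(1,u,u^2)$ on each side, with $u=|X_i|/d_n$, equals $Nf(0)d_n(H+O(e_n))$. Here $H$ is the $3\times3$ Hilbert matrix, and $(H^{-1})_{33}=180$. For small $\bar d$, each fitted second derivative is therefore a sum $\sum\gamma_iY_i$ with
$$\sum\gamma_i^2=\frac{720(1+O(e_n))}{Nf(0)d_n^5},\qquad \max_i|\gamma_i|\le\frac C{Nd_n^3}.$$
The numerator of $T_n$ then has conditional mean $\Delta+O(d_n)$ and conditional variance
$$v_n=\frac{720(\sigma_+^2+\sigma_-^2)}{Nf(0)d_n^5}(1+O(e_n)).$$

Define $\mu_n$, $\zeta_n$ and $\omega_n$ by dividing that mean, the centered numerator and the denominator of $T_n$ by $\sqrt{v_n}$. The formulas for $h_{\rm opt}$ and $r_N$ give (a).

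The coefficients of the errors in $\zeta_n$ are $O(n^{-1/2})$. By Assumption 3.3 and Bernstein's inequality,
$$P(|\zeta_n|>z|\mathbf X)\le2\exp\{-z^2/(2+Czn^{-1/2})\}.$$
This gives (b), since $z^3n^{-1/2}\to0$.

On each side, the norm of the residual vector differs from that of the error vector by at most $Cd_n^3\sqrt n$ plus the norm of a three-dimensional projection of the errors. By sub-Gaussianity, the latter is at most $\log N$ except with probability $o(N^{-2})$. By Bernstein's inequality, the average squared error is $\sigma_\pm^2+O(e_n)$ except with probability $o(N^{-2})$. This gives (c). Decreasing $\bar d$ gives the last statement. $\square$

**Proof of Theorem 4.1:** The statistics $T_n$ are invariant under the transformations in (E), so (E) holds. The bounds on $\hat R/\hat h$ are immediate. The path of the search up to $\hat n$, and the move out of $\hat n$, depend only on $D[\hat R]$. That move leads beyond $N$, and hence beyond any smaller sample size. This proves (D).

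For the rest, condition on a design in $G_N$. The complement contributes $O(N^{-2})$ to probabilities and risks.

There are $O(\log^2N)$ grid points up to $N$. Ratios of consecutive grid points are at most 2 and tend to 1. An alarm at a visited point $n>N^{4/5}$ ends the search. A move from $n$ never goes beyond $2n^{5/4}$, so
$$\hat n\ge(N/2)^{4/5},\qquad \hat R\ge cN^{-1/5}.\tag{A.7}$$
Fix $\delta\in(0,1/4)$. Below, $c_\delta>0$ may change from line to line.

*False alarms.* For $N^{3/5}\le n\le N^{4/5}$ we have $\mu_n=O(1)$. By Lemma A.5, an alarm at $n$ has probability at most
$$N^{-2}+3e^{-(z_n-C)^2/2}\le Cn^{-1}e^{-(\log n)^{3/4}}.$$
Let $n_*$ be the largest grid point not exceeding $N^{4/5}$ that has an alarm, with $n_*=0$ if there is none. Summing over the grid gives
$$P(n_*\ge N^{3/5})\le N^{-1/2},\qquad \mathbb En_*^5=o(N^{16/5}).\tag{A.8}$$

*Stopping early.* If $\hat R\le(1-\delta)r_N$, then $\hat n\le N/2$, so there is an alarm at $\hat n$. By (A.7) and (A.8), the case $\hat n\le N^{4/5}$ has probability at most $N^{-1/2}$.

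For $n>N^{4/5}$ with $d_n\le(1-\delta)r_N$, we have $z_n\ge(\frac85\log N)^{1/2}$ and $|\mu_n|\le(1-\delta)(\frac85\log N)^{1/2}$. Lemma A.5 and a union bound give $P(\hat R\le(1-\delta)r_N)\le N^{-c_\delta}$.

*Stopping late.* Let $n^+$ be the last grid point with $d_{n^+}\le(1+\delta)r_N$. Then $d_{n^+}/r_N\to1+\delta$ and $n^+\asymp N^{4/5}(\log N)^{1/5}$, so $z_{n^+}^2\sim\frac85\log N$. By Lemma A.5 there is an alarm at $n^+$, except with probability $N^{-c_\delta}$.

If $n_*<N^{3/5}$, every jump either lands at or below $2N^{3/4}$ or ends the search. An alarm at $n^+$ then implies $\hat n\le n^+$. Thus the event $\Omega=\{|\hat R/r_N-1|\le\delta\}$ satisfies
$$P(\Omega^c)\le N^{-c_\delta}.\tag{A.9}$$
On $\Omega$ we have $3\log\hat n=(\frac{12}5+o(1))\log N$. This proves (i).

*The size of an overshoot.* Let $K$ be a large constant. By Lemma A.5 with $z=2\sqrt{\log N}$, all grid points with $Kr_N\le d_n\le\bar d$ have alarms, except with probability $O(1/N)$. Suppose they do, and that $\hat R\ge Kr_N$.

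Let $n'$ be the first visited point with $d_{n'}\ge Kr_N$. It was reached by an ordinary step, or by a jump from a point no larger than $n_*$. Hence $d_{n'}\le C(r_N+n_*^{5/4}/N)$. If $d_{n'}\le\bar d$, the search ends at $n'$. Otherwise $\hat R\le1\le d_{n'}/\bar d$.

It follows that $\hat R\le C(r_N+n_*^{5/4}/N)$, except with probability $O(1/N)$. By (A.8) and (A.9),
$$\mathbb E[\hat R^4\mathbf 1_{\Omega^c}]\le Cr_N^4N^{-c_\delta}+CN^{-4}\mathbb En_*^5+C/N=o(N^{-4/5}).\tag{A.10}$$

*The risk.* Let $(\hat h,h_N)$ be either $(\hat h_{\rm loc},h_{\rm opt})$ or $(\hat h_\lambda,r_N/\lambda)$. By (A.7), $a\le\hat h\le\hat R\le1$, where $a=N^{-1/5}/\log N$. Lemma A.2, the Cauchy–Schwarz inequality, (A.9) and (A.10) give
$$\mathbb E[(\hat\tau-\tau)^2\mathbf 1_{\Omega^c}]\le C\,\mathbb E[\hat R^4\mathbf 1_{\Omega^c}]+\frac C{Na}P(\Omega^c)^{1/2}=o(N^{-4/5}).$$

On $\Omega$ we have $|\hat h/h_N-1|\le2\delta$. By Lemma A.2(a) and (b), $(\hat\tau-\hat\tau_{h_N})\mathbf 1_\Omega$ has $L^2$ norm at most $(C\delta+o(1)){\rm AMSE}(h_N)^{1/2}$. Also $\hat\tau_{h_N}$ has conditional mean squared error $(1+o(1)){\rm AMSE}(h_N)$. Letting $\delta\downarrow0$,
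$$\limsup_N\ \sup_{P\in\mathcal P}\ {\rm Risk}_N(P)/{\rm AMSE}(h_N)\le1.$$
This proves (ii). Together with (3.1) and Theorem 3.2(ii), it proves (iii). $\square$

### A.5 Proofs for the extensions

**Proof of Proposition 5.1:** (i) Call an integer $k\ge3$ *eligible* if $2^k\le N$ and $|T_{2^j}|\le k$ for all integers $j\in[4k/5,k]$. Let $\hat k$ be the smallest minimizer of $(1+T_{2^k}^2)/2^k$ among eligible $k$. Set $\hat h=\hat R=d_{2^{\hat k}}$, or zero if no $k$ is eligible. This rule satisfies (E). Trimming beyond $\hat R$ only removes competitors of $\hat k$, so it satisfies (T).

Let $k_0=\lfloor\frac45\log_2N\rfloor$. By Lemma A.5, $k_0$ is eligible with probability tending to one, and $T_{2^{k_0}}=O_p(1)$. The minimized criterion is therefore $O_p(2^{-k_0})$. It follows that $k_0-\hat k$ is bounded above in probability.

For $j=\lfloor0.9\log_2N\rfloor$, $|T_{2^j}|$ is of order $N^{1/4}$. With probability tending to one, this makes every $k$ with $d_{2^k}>\bar d$ ineligible.

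For the remaining $k\ge k_0+K$ we have $\mu_{2^k}^2\ge c2^{5(k-k_0)}$. By Chebyshev's inequality, all of them satisfy $|T_{2^k}|\ge|\mu_{2^k}|/3$, except with probability $C2^{-5K}+o(1)$. Their criteria are then at least $c2^{4K}2^{-k_0}$. Thus $\hat k-k_0=O_p(1)$, and Lemma A.2 gives the rate.

(ii) Suppose such a rule exists. Let $X$ be uniform, let the errors be standard normal, and let $m(x)=\theta\,{\rm sgn}(x)x^2$ with $\theta\in\{1,2\}$. For a large constant $K$, (T) gives $\hat h(D_N)=\hat h(D_N[KN^{-1/5}])$ with probability tending to one under both distributions.

The likelihood ratio between the two laws of the trimmed sample has second moment
$$\Big(1+\int_0^{KN^{-1/5}}(e^{x^4}-1)\,dx\Big)^N=O(1).$$
The laws are therefore contiguous, and $N^{1/5}\hat h$ has the same probability limit under both. But the two values of $N^{1/5}h_{\rm opt}$ differ. $\square$

**Proof of Proposition 5.2:** Suppose $\hat\tau$ is consistent under $Q$. By Lemma A.2(b) and (c), $\hat h\to0$ in probability. Hence $Q(\hat R(D_N)\le1/2)>0$ for some $N$, which we now fix.

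Use the coupling with $P=Q$, $\ell=0$, $b=1/2$ and $\eta=M=1$. The law of $D_N[b]$ is absolutely continuous with respect to the law of $\xi$ under $\mathbf P_*$. By (D), it follows that $\mathbf P_*(\hat R(\xi)\le b)>0$.

On this event, (A) gives $\hat\tau(S_J)=\hat\tau(\xi)$ for every $J$. By (A.4),
$$\mathbf P_*(\hat R(\xi)\le b)\le\mathbf P_*(|\hat\tau(S_J)|>z)+z\sqrt{tb}.$$
By consistency and Lemma A.4(a), the first term on the right tends to zero as $J\to\infty$. Letting $z\to0$ gives a contradiction. $\square$
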